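# Learning the Prior from Corrupted Periods: Polynomial-Time Reconstruction under a Small Constant Fraction of Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior can protect regression against adaptive outliers, but the only data available for estimating it may be corrupted too. We study nearly periodic data whose periods share an unknown Gaussian prior of effective dimension at most $r$, and whose level may drift or jump arbitrarily. An adversary who sees everything alters an $\alpha$-fraction of every period, touching each phase in at most an $\alpha$-fraction of the periods. We assume that $\alpha$ is below a small absolute constant and that the true prior satisfies a subset strong smoothness condition. We show that $O(r^2\log r)$ periods, none of them clean, suffice to reconstruct the data in polynomial time with no prior bias. As a corollary, robust principal component analysis tolerates a constant fraction of adversarial errors per row and column when the row space is random, the column space satisfies the smoothness condition, and there are at least $Cr^2\log r$ columns. Earlier guarantees allowed a fraction $O(1/r)$. Without computational limits, $O(r)$ periods suffice. An efficient method using $r^{2-\zeta}$ periods would solve a planted sparse vector problem on which all low-degree tests fail.

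*Keywords:* Robust regression; Hard thresholding; Empirical Bayes; Robust PCA; Sum of squares

## 1 Introduction

Robust regression repairs a data vector by exploiting its redundancy. When the design is too flexible to supply that redundancy, a prior can supply it instead. Fan et al. (2022) developed this idea into the TRIP algorithm, which combines hard thresholding with a Gaussian prior. They applied it to the power record of a space solar array. That record is nearly periodic, has a trend and jumps, and contains patterned outliers throughout.

Their method leaves open where the prior should come from. In the application, its mean comes from a period cleaned by hand, and its covariance is set by the analyst. Their data-driven alternative starts from another robust estimator, which must itself survive the attack. An inaccurate prior appears as a bias term in their error bound.

A long record contains many draws from the prior, so one would like to learn it from the record itself. This looks circular. Cleaning a period requires the prior, and estimating the prior requires clean periods. Methods that discard outlying samples do not help, because every period may be an outlier.

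We break this circle with the HELP algorithm (**H**ard thresholding with an **E**mpirically **L**earned **P**rior). Consider $N$ periods of length $n$, drawn from a Gaussian prior of effective dimension at most $r$. Suppose that the corruption ratio in each period and each phase is at most a small constant $\alpha$. Suppose also that the true prior satisfies the convergence condition of TRIP, with the factor 2 replaced by 4. We prove the following.

1. If $N\ge Cr^2\log(2r)$, HELP runs in polynomial time and has mean squared error $O(\sigma^2[r/n+r/N+\alpha\log(1/\alpha)])$, where $\sigma^2$ is the noise variance. The bound does not depend on the mean, scale or condition number of the prior. The dimension $r$ may be proportional to $n$.
2. No estimator, even one given the prior, can beat the order $\sigma^2(r/n+\alpha^2)$ when the effective dimension is $r$ and $\alpha\min(n,N)$ is at least logarithmic. For well-spread priors and polynomially more periods, HELP attains this rate up to an arbitrarily small loss in the exponent of $\alpha$.
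3. The exponent 2 in the number of periods is optimal for efficient methods, provided that a planted sparse vector problem is hard. An inefficient method needs only $O(r)$ periods.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 describes HELP, Section 5 states its guarantees, and Section 6 gives the limits. Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

Bhatia et al. (2015) analyzed the alternation of least squares and hard thresholding under subset strong convexity and subset strong smoothness (SSS). Our outer iteration and its contraction argument follow theirs. Fan et al. (2022) added a prior, and Fan et al. (2023) reduced its bias by updating the prior mean while fixing the covariance. Diakonikolas et al. (2026) obtained optimal rates and computational barriers for a model of response contamination. These works treat one regression whose design, or supplied prior, already provides redundancy.

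Estimating a prior from parallel problems is the empirical Bayes idea of Robbins (1956). Koenker and Gu (2026) and Burson and Kessler (2026) study robust versions of it. Corruption of a few coordinates in nearly every sample is called cellwise contamination (Alqallaf et al., 2009).

The closest results concern robust principal component analysis (PCA). Candès et al. (2011) correct a constant fraction of errors at *random* locations. For adversarial locations, the line of work begun by Chandrasekaran et al. (2011) allows a fraction of order $1/(\mu r)$ per row and column, where $r$ is the rank and $\mu\ge1$ the incoherence (Hsu et al., 2011; Netrapalli et al., 2014; see also Yi et al., 2016). Under incoherence alone this is unimprovable, since a matrix with $r$ constant diagonal blocks can be erased. That example violates SSS. To our knowledge, no earlier polynomial-time guarantee allows a constant adversarial fraction at polynomially growing rank, even for random row and column spaces.

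We use the sum-of-squares approach to robust estimation of Hopkins and Li (2018) and Kothari et al. (2018). It includes the device of making a moment certificate part of the program. Certificates for moments of quadratic forms appear in Bakshi and Kothari (2020). In those works, the outlier indicators are program variables. Doing the same here would require a certificate of SSS, and none is known for a random subspace of dimension much larger than $\sqrt n$. We therefore keep the outlier set outside the program. SSS is then applied only to fixed sets, for which it is an ordinary matrix inequality.

The planted sparse vector problem was studied by Barak et al. (2014) and Mao and Wein (2021). Our low-degree calculation follows the method of the latter paper.

## 3 Problem Formulation

The responses of period $j\in[N]$ form a vector
$$
\mathbf y_j=X^T\mathbf w_j+\mathbf a_j+\mathbf b_j+\boldsymbol\epsilon_j\in\mathbb R^n. \tag{1}
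$$
We call its $n$ coordinates *phases*. The design $X\in\mathbb R^{d\times n}$ is arbitrary, and $X=I_n$ is allowed. The vectors $\mathbf w_j\sim\mathcal N(\mathbf w_0,\Sigma_0)$ and $\boldsymbol\epsilon_j\sim\mathcal N(0,\sigma^2I)$ are all independent. Both $\mathbf w_0$ and $\Sigma_0\succeq0$ are unknown.

The drift $\mathbf a_j$ is an arbitrary vector in the range of a known orthogonal projector $\Pi$. The choice $\Pi=\mathbf 1\mathbf 1^T/n$ allows any trend and any jumps in level, while $\Pi=0$ means no drift.

Let $Y$, $B$ and $L^*$ be the $n\times N$ matrices with columns $\mathbf y_j$, $\mathbf b_j$ and $X^T\mathbf w_j+\mathbf a_j$. The error of a reconstruction $\tilde L$ is
$$
\operatorname{MSE}(\tilde L)=\|\tilde L-L^*\|_F^2/(nN).
$$

**Definition 1 (Admissible attack).** A set $\Omega\subset[n]\times[N]$ is *admissible* if it has at most $\alpha n$ elements in each column and at most $\alpha N$ in each row. An attack $B$ is admissible if its support is.

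The adversary chooses both the support and the values of $B$ after seeing everything else. Some restriction on rows is necessary. If $X=I_n$, shifting one phase in all periods cannot be distinguished from changing $\mathbf w_0$.

**Definition 2 (SSS level).** For a positive semidefinite $M\times M$ matrix $H$, let
$$
\lambda(H)=\max_{|S|\le2\alpha M}\|H_{SS}\|.
$$

Consider an oracle that knows the prior and puts a flat prior on the drift. It smooths a clean period with the matrix
$$
H=\Pi+K(K+\sigma^2I)^{-1},\qquad K=(I-\Pi)X^T\Sigma_0X(I-\Pi).
$$
Indeed, block inversion shows that $H=\lim_{\tau\to\infty}K_\tau(K_\tau+\sigma^2I)^{-1}$, where $K_\tau=X^T\Sigma_0X+\tau\Pi$. For $\sigma=0$, define $H$ by the limit $\sigma\downarrow0$. The *effective dimension* is $\operatorname{tr}H$.

**Assumption 1.** We have $\operatorname{tr}H\le r$ for a known integer $r\ge1$, and $\lambda(H)\le1/4$.

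If $\Pi=0$ and $M=\sigma^2\Sigma_0^{-1}$, then $H$ is the matrix $P_{MX}=X^T(XX^T+M)^{-1}X$ of TRIP. In the notation of Fan et al. (2022), with $k=\alpha n$,
$$
\lambda(H)\le\Lambda_{2k}/\lambda_{\min}(XX^T+M).
$$
They require the corresponding ratio to be below $1/2$ for a prior that is given. We require $1/4$ for a prior that is unknown.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $P_V$ projects onto a subspace $V$. The matrix $F_\Omega$ keeps the entries of $F$ in $\Omega$ and sets the others to zero. We write $J=\mathbf 1_N\mathbf 1_N^T/N$. The constants $c,C>0$ are absolute, and $c_m,C_m>0$ depend only on $m$.

## 4 Methodology

Under a Gaussian prior, the rows of the signal are combinations of a few Gaussian score vectors. No such combination concentrates on a small set of periods. HELP searches for scores with this property and alternates that search with hard thresholding.

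### 4.1 Describing the Scores by Polynomial Equations

Let $A$ be a symmetric $p\times p$ matrix of indeterminates. Let $[A]_m$ list the monomials of degree $m$ in its upper triangular entries.

**Definition 3 (Certified scores).** A matrix $G\in\mathbb R^{N\times p}$ with rows $g_j^T$ is $(m,\gamma)$-*certified* if its first column is $\mathbf 1_N$, $G^TG=NI_p$, and some square matrix $Q$ satisfies
$$
\gamma^{2m}\|A\|_F^{2m}-\frac1N\sum_{j=1}^N\langle g_jg_j^T-I,A\rangle^{2m}=\|Q[A]_m\|^2 \tag{2}
$$
identically in $A$.

Give $A$ independent standard normal upper triangular entries. Then $\mathbb E[A]_m[A]_m^T\succeq I$, by projection onto the Hermite polynomials of degree $m$. Averaging (2) gives $\|Q\|_F^2\le R_0:=\gamma^{2m}\mathbb E\|A\|_F^{2m}$.

Our program has variables $\hat G,\hat Q$, $\hat C\in\mathbb R^{n\times p}$, $\hat D\in\mathbb R^{n\times N}$ and $\hat s\in\mathbb R$. They represent the signal
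$$
\hat L=\hat C\hat G^T+\Pi\hat D.
$$
Let $\mathcal S$ consist of the equations of Definition 3 for $(\hat G,\hat Q)$, with (2) imposed coefficient by coefficient, together with
$$
\|\hat C\|_F^2+\|\hat D\|_F^2+\|\hat Q\|_F^2+\hat s^2=R^2+R_0.
$$
The radius $R$ only serves to bound the program.

A *pseudo-expectation* for $\mathcal S$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8m+6$ in these variables. It must satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$, and $\tilde{\mathbb E}(fh)=0$ for every equation $h=0$ of $\mathcal S$, whenever the degrees permit. Evaluation at a solution of $\mathcal S$ is an example. Optimizing a linear function of $\tilde{\mathbb E}$ is a semidefinite program.

### 4.2 HELP: Hard Thresholding with an Empirically Learned Prior

**Algorithm 1 (HELP).**

*Input:* data $Y$, projector $\Pi$, ratio $\alpha$, parameters $p,m,\gamma,R$, and iteration count $T$.

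1. Set $\Omega_0=\varnothing$.
2. For $t=0,\dots,T$:
   - Find a pseudo-expectation $\tilde{\mathbb E}_t$ for $\mathcal S$ minimizing $\tilde{\mathbb E}\|(Y-\hat L)_{\Omega_t^c}\|_F^2$.
   - Find an admissible $\Omega_{t+1}$ maximizing $\sum_{(i,j)\in\Omega}\tilde{\mathbb E}_t(Y_{ij}-\hat L_{ij})^2$.
3. Return $\tilde L=\tilde{\mathbb E}_T\hat L$.

The thresholding step is a maximum-weight bipartite matching problem with degree bounds, so it takes polynomial time. The semidefinite program has size $(nN)^{O(m^2)}$. We analyze exact solutions and treat rounding at the end of Appendix B. The algorithm does not need to know $X$.

## 5 Theoretical Convergence Analysis

Our first result is deterministic. The row space must have a certificate, while the column space only has to satisfy SSS.

**Theorem 1.** *Let $Y=L+E+B$, where $B$ is admissible and $L=C_0G^T+\Pi D_0$ for an $(m,\gamma)$-certified $G\in\mathbb R^{N\times p}$. Let a subspace $V$ contain the range of $\Pi$ and the columns of $L(I-J)$. Suppose that*
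$$
\kappa:=\lambda(P_V)+3\alpha+\gamma(2\alpha)^{1-1/(2m)}\le\tfrac13
$$
*and $R\ge2(\|Y\|_F+\|E\|_F)$. Then HELP returns $\tilde L$ with*
$$
\|\tilde L-L\|_F\le120\Big(\sqrt{p+\dim V}\,\|E\|+\sqrt\kappa\max_{|\Omega|\le2\alpha nN}\|E_\Omega\|_F\Big)+2R(0.95)^T.
$$

Gaussian scores are certified once there are enough periods. This gives the main result.

**Theorem 2.** *Fix an integer $m\ge1$. Consider model (1) under Assumption 1, with $\alpha\le c_m$ and $N\ge C_mr^{2m}\log(2r)$. Given any upper bound $\bar\sigma\ge\sigma$ and any $\varepsilon>0$, the parameters of HELP can be chosen so that the following holds with probability at least $1-1/N$. For all drifts and all admissible attacks,*
$$
\operatorname{MSE}(\tilde L)\le C_m\sigma^2\Big[\frac rn+\frac rN+\big(\lambda(H)+\alpha^{1-1/(2m)}\big)\,\alpha\log\frac1\alpha\Big]+\varepsilon.
$$
*For fixed $m$, the running time is polynomial in the input length and $\log(1/\varepsilon)$.*

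For $m=1$, this requires $O(r^2\log r)$ periods. The corruption term is at most of order $\sigma^2\alpha\log(1/\alpha)$, like the squared noise term in the bound for TRIP. There is no prior bias term. When $\sigma=0$, the record is recovered to any accuracy.

**Corollary 3 (Robust PCA).** *Let $\alpha\le c$ and $N\ge Cr^2\log(2r)$. Let $W$ be a uniformly random $r$-dimensional subspace of $\mathbb R^N$. With probability at least $1-1/N$, the following holds. Every $L$ whose rows lie in $W$ and whose column space $V$ has $\lambda(P_V)\le1/4$ is recovered from $L+B$, for every admissible $B$. Accuracy $\varepsilon$ takes time polynomial in the input length and $\log(1/\varepsilon)$.*

By Lemma 3 below, a random $V$ of dimension $r\le cn$ satisfies this condition with high probability. For random row and column spaces, a constant adversarial fraction can therefore be corrected up to rank $c\min(n,\sqrt{N/\log N})$. The singular values are arbitrary.

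## 6 Limits of Reconstruction

We first bound the error of every estimator from below.

**Theorem 4.** *Let $\Pi=\mathbf 1\mathbf 1^T/n$, $\sigma>0$, and $\alpha\min(n,N)\ge C\log(n+N)$. Fix any design and Gaussian prior. For every estimator, even one given the prior, some drift and admissible attack force*
$$
\mathbb E\operatorname{MSE}\ge c\sigma^2\big(\operatorname{tr}H/n+\alpha^2\big).
$$

Take $r=\lceil\operatorname{tr}H\rceil$ and $N\ge n$. Suppose that the prior is well spread, meaning $\lambda(H)=O(\alpha\log(1/\alpha)+r/n)$, as holds for the projector onto a random $r$-dimensional subspace. Theorem 2 then matches Theorem 4 except for a factor $\alpha^{-1/(2m)}\log(1/\alpha)$ in the corruption term.

Statistically, far fewer than $r^2$ periods are needed.

**Theorem 5.** *Consider model (1) under Assumption 1, with $\alpha\le c$ and $N\ge Cr$. Given $\bar\sigma\ge\sigma$ and $\varepsilon>0$, there is an estimator, not necessarily efficient, such that with probability at least $1-1/N$, for all drifts and admissible attacks,*
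$$
\operatorname{MSE}\le C\sigma^2[r/n+r/N+\alpha\log(1/\alpha)]+\varepsilon.
$$

To explain the gap, consider the planted sparse vector problem $\mathrm{PSV}(d,M,\rho)$. We observe $u_1,\dots,u_M\in\mathbb R^d$ and must distinguish two hypotheses.

- Under $\mathcal H_0$, the $u_i$ are independent standard normal vectors.
- Under $\mathcal H_1$, a uniform unit vector $v$ is drawn, and $u_i=(I-vv^T)z_i+\xi_iv$. Here the $z_i\sim\mathcal N(0,I)$ and $\xi_i\sim(1-\rho)\delta_0+\rho\mathcal N(0,1/\rho)$ are all independent.

**Theorem 6.** *Fix $\alpha\in(0,c]$ and $\zeta\in(0,1)$, and let $\Pi$ be $0$ or $\mathbf 1\mathbf 1^T/n$. Let $r\to\infty$, with $n_0:=\lceil Cr\rceil\le n\le r^{O(1)}$ and $r\le N\le r^{2-\zeta}$. Consider $\mathrm{PSV}(r-1,n_0+N,\alpha/3)$.*

*(a) Suppose that a polynomial-time algorithm, given $Y,X,\sigma$, achieves $\operatorname{MSE}\le r^{O(1)}\sigma^2$ with probability at least $2/3$ whenever Assumption 1 holds and the attack is admissible. Then this PSV problem has a polynomial-time test with error probability at most $1/3+o(1)$ under each hypothesis.*

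*(b) Uniformly over polynomials $f$ of degree at most $r^{\zeta/3}$ in the PSV data,*
$$
|\mathbb E_{\mathcal H_1}f-\mathbb E_{\mathcal H_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal H_0}f}.
$$

Part (b) is standard evidence that the test in part (a) does not exist. It is not a lower bound against all algorithms, so the optimality of the exponent 2 is conditional. We use continuous nonzero values of $\xi_i$ because lattice methods solve discrete versions of the problem (Zadik et al., 2022).

## 7 Conclusion

Under an SSS condition, a Gaussian prior need not be known in order to protect against a small constant fraction of adaptive outliers per period and phase. About $r^2$ corrupted periods can replace it in polynomial time. If the planted sparse vector problem is hard, that exponent cannot be lowered.

The result is theoretical. The semidefinite programs are large, and our constant is well below the 20–30% corruption reported for the solar array. Faster algorithms and the largest tolerable ratio remain open.

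## Appendix A: Sum-of-Squares Tools

Write $f\equiv g$ if $f-g$ is a combination of the equations of $\mathcal S$ with polynomial coefficients. Write $f\preceq g$ if $g-f$ is such a combination plus a sum of squares. If all terms have degree at most $8m+6$, then $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$. The following facts do not use $\mathcal S$, and they survive substitution of polynomials for variables.

**(S1)** Nonnegative quadratic forms and nonnegative forms in two variables are sums of squares. In particular,
$$
y^{2m}+2my^{2m-1}(x-y)\preceq x^{2m},\qquad(x\pm y)^{2m}\preceq2^{2m-1}(x^{2m}+y^{2m}).
$$

**(S2)** If $\bar x$ is the average of $x_1,\dots,x_k$, then $\bar x^{2m}\preceq k^{-1}\sum_jx_j^{2m}$. To see this, average the first inequality in (S1) with $y=\bar x$.

**(S3)** Lagrange's identity gives $\langle U,U'\rangle^2\preceq\|U\|_F^2\|U'\|_F^2$ and $\|UU'\|_F^2\preceq\|U\|_F^2\|U'\|_F^2$.

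**(S4)** If $0\preceq f\preceq g$ and $0\preceq f'\preceq g'$, then $ff'\preceq gg'$.

For matrices of polynomials of degree at most 4, $\tilde{\mathbb E}\langle U,U'\rangle$ is a positive semidefinite bilinear form. We denote its seminorm by $\|U\|_\sim$. It obeys the triangle and Cauchy–Schwarz inequalities, and $\|\tilde{\mathbb E}U\|_F\le\|U\|_\sim$.

## Appendix B: Convergence Proof for HELP

Assume the hypotheses of Theorem 1. Put
$$
\Delta=\hat L-L,\qquad P=\hat G\hat G^T/N,\qquad\Delta_1=\Delta P,\qquad\Delta_2=\Delta(I-P).
$$
The equations give $P^2\equiv P$, $\|P\|_F^2\equiv p$ and $\hat G^T(I-P)\equiv0$. Since the first column of $\hat G$ is $\mathbf 1_N$, also $J(I-P)\equiv0$. Therefore
$$
\Delta_2\equiv\big(\Pi\hat D-L(I-J)\big)(I-P),
$$
and so
$$
\Delta_2\equiv P_V\Delta_2,\qquad\|\Delta\|_F^2\equiv\|\Delta_1\|_F^2+\|\Delta_2\|_F^2. \tag{3}
$$
The rows of $\Delta_1$ lie in the *candidate* score space, and the columns of $\Delta_2$ lie in the *true* space $V$. The next lemma uses this to show that the error cannot concentrate on a sparse set.

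**Lemma 1.** *If $\Omega$ is a union of two admissible sets, then every pseudo-expectation for $\mathcal S$ satisfies $\|\Delta_\Omega\|_\sim^2\le\kappa\|\Delta\|_\sim^2$.*

*Proof.* Let $\eta=\gamma(2\alpha)^{1-1/(2m)}$. Fix a nonempty $S\subset[N]$ with $\beta:=|S|/N\le2\alpha$. Define the polynomials
$$
A=\frac1N\sum_{j\in S}(\hat g_j\hat g_j^T-I),\qquad x_j=\langle\hat g_j\hat g_j^T-I,A\rangle,\qquad x=\|A\|_F^2.
$$
Then $x=N^{-1}\sum_{j\in S}x_j$. Apply (S2), and then (2) with this $A$:
$$
x^{2m}\preceq\beta^{2m-1}\frac1N\sum_{j=1}^Nx_j^{2m}\preceq\eta^{2m}x^m\preceq\tfrac12x^{2m}+\tfrac12\eta^{4m}.
$$
Thus $x^{2m}\preceq\eta^{4m}$. The first inequality of (S1), with $y=\eta^2$, now gives $x\preceq\eta^2$. This derivation has degree $8m$.

For any vector $u$ of polynomials of degree at most 3, (S1) and (S3) give, within degree $8m+6$,
$$
u^TAu\preceq\frac{\|Au\|^2}{2\eta}+\frac\eta2\|u\|^2\preceq\eta\|u\|^2.
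$$
Since $\|\hat Gu\|^2\equiv N\|u\|^2$, it follows that
$$
\|(\hat Gu)_S\|^2=Nu^T(A+\beta I)u\preceq(\eta+2\alpha)\|\hat Gu\|^2.
$$
Each row of $\Delta_1$ has the form $(\hat Gu)^T$ for such a $u$. Summing over rows gives
$$
\|(\Delta_1)_\Omega\|_F^2\preceq\lambda_1\|\Delta_1\|_F^2,\qquad\lambda_1=\eta+2\alpha.
$$

Next let $\lambda_2=\lambda(P_V)+\alpha$. For a fixed $S\subset[n]$ with $|S|\le2\alpha n$, the quadratic form $\lambda_2\|P_Vz\|^2-\|(P_Vz)_S\|^2$ is nonnegative, so it is a sum of squares. Apply it to each column of $\Delta_2$ and use (3):
$$
\|(\Delta_2)_\Omega\|_F^2\preceq\lambda_2\|\Delta_2\|_F^2.
$$
Finally, $(a+b)^2\preceq(\lambda_1+\lambda_2)(a^2/\lambda_1+b^2/\lambda_2)$ and $\lambda_1+\lambda_2=\kappa$. Sum this over $\Omega$ and use (3). ∎

**Lemma 2.** *Every pseudo-expectation for $\mathcal S$ satisfies $\tilde{\mathbb E}\langle E,\Delta\rangle\le\sqrt{p+\dim V}\,\|E\|\,\|\Delta\|_\sim$.*

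*Proof.* We have $\langle E,\Delta\rangle\equiv\langle EP,\Delta_1\rangle+\langle P_VE,\Delta_2\rangle$. By (S1), $\|EP\|_F^2\preceq\|E\|^2\|P\|_F^2\equiv p\|E\|^2$. Also $\|P_VE\|_F^2\le\dim V\,\|E\|^2$. Cauchy–Schwarz and (3) finish the proof. ∎

**Proof of Theorem 1.** Let $\Omega^*$ be the support of $B$, and set
$$
e_1=\max_{|\Omega|\le2\alpha nN}\|E_\Omega\|_F,\qquad e=\sqrt{p+\dim V}\,\|E\|+\sqrt\kappa\,e_1.
$$

*The truth is feasible.* The system $\mathcal S$ has a solution with $\hat G=G$, $\hat C=0$ and $\hat D=0$. Lemma 1 at this solution gives $\|L_{\Omega^*}\|_F^2\le\|L\|_F^2/3$. Outside $\Omega^*$ we have $L=Y-E$. Hence $\|L\|_F\le R$ and $\|B\|_F\le3R/2$.

Now take $\hat C=(I-\Pi)LG/N$ and $\hat D=\Pi L$. Then $\hat L=L$ and $\|\hat C\|_F^2+\|\hat D\|_F^2\le R^2$, so these values extend to a solution of $\mathcal S$.

*The regression step.* Work with $\tilde{\mathbb E}_t$. Write $\delta_t=\|\Delta\|_\sim$ and $b_t=\|B_{\Omega_t^c}\|_F$. The residual is $Y-\hat L=E+B-\Delta$. Comparing the optimum with the feasible truth gives
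$$
\|\Delta_{\Omega_t^c}\|_\sim^2\le2\tilde{\mathbb E}_t\langle(E+B)_{\Omega_t^c},\Delta\rangle. \tag{4}
$$
Suppose that $\delta_t>0$, and let $\chi=\|\Delta_{\Omega^*\setminus\Omega_t}\|_\sim^2/\delta_t^2$. Lemma 1 for $\Omega_t\cup\Omega^*$ shows that $\chi\le\kappa$ and that the left side of (4) is at least $(1-\kappa+\chi)\delta_t^2$.

Write $E_{\Omega_t^c}=E-E_{\Omega_t}$. Lemmas 1 and 2 bound the right side of (4) by $2(e+\sqrt\chi\,b_t)\delta_t$. The function $\sqrt\chi/(1-\kappa+\chi)$ increases on $[0,\kappa]$, because $\kappa\le1-\kappa$. Therefore
$$
\delta_t\le3e+2\sqrt\kappa\,b_t. \tag{5}
$$
This also holds when $\delta_t=0$.

*The thresholding step.* Let $U=\Omega^*\setminus\Omega_{t+1}$ and $U'=\Omega_{t+1}\setminus\Omega^*$. Since $\Omega^*$ is admissible, the choice of $\Omega_{t+1}$ implies
$$
\|(E+B-\Delta)_U\|_\sim\le\|(E-\Delta)_{U'}\|_\sim.
$$
The sets $U$ and $U'$ are disjoint and admissible. By Lemma 1,
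$$
b_{t+1}=\|B_U\|_F\le\|(E-\Delta)_U\|_\sim+\|(E-\Delta)_{U'}\|_\sim\le\sqrt2\,(e_1+\sqrt\kappa\,\delta_t). \tag{6}
$$

Combining (5) and (6) gives
$$
\delta_{t+1}\le6e+2\sqrt2\,\kappa\,\delta_t\le6e+0.95\,\delta_t.
$$
Also $\delta_0\le3e+2R$ by (5). Hence $\|\tilde L-L\|_F\le\delta_T\le120e+2R(0.95)^T$. ∎

*Rounding.* The quadratic equations of $\mathcal S$ bound all moments explicitly. The ellipsoid method therefore finds a positive semidefinite moment matrix that meets the linear constraints and optimality up to any tolerance, in time polynomial in the program size and the number of bits of accuracy.

The multipliers of the equations in the identities above have coefficients bounded by a polynomial in $n,N,R,\gamma,1/\gamma,1/\alpha$, of degree depending only on $m$. With polynomially many bits, (5) and (6) thus hold up to any prescribed additive error. The contraction increases that error by only a constant factor.

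## Appendix C: Proofs for Gaussian Priors

**Lemma 3.** *Let $F\in\mathbb R^{M\times p}$ have independent rows $(1,z_j^T)$, with $z_j\sim\mathcal N(0,I_{p-1})$. Suppose that $M\ge Cp$ and $\alpha\le1/4$. With probability at least $1-2e^{-cM}$, we have $F^TF\succeq MI/2$. Except on a further event of probability $e^{-t^2/2}$,*
$$
\lambda(P_{\operatorname{range}F})\le C\big(\alpha\log(1/\alpha)+(p+t^2)/M\big).
$$

*Proof.* The first claim is the standard bound for independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). For a fixed set $S$ of rows, Gaussian concentration gives $\|F_S\|\le2\sqrt{|S|}+\sqrt p+u$ except with probability $e^{-u^2/2}$. There are at most $(e/2\alpha)^{2\alpha M}$ sets of size $\lfloor2\alpha M\rfloor$. Take a union bound and use $\|(P_{\operatorname{range}F})_{SS}\|\le2\|F_S\|^2/M$. ∎

**Lemma 4.** *For each $m$ there is a constant $\gamma_m$ with the following property. Let $F$ be as in Lemma 3, with $N\ge C_mp^{2m}\log(2p)$ rows. With probability at least $1-1/(2N)$, some $(m,\gamma_m)$-certified $G$ has the same range as $F$.*

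*Proof.* In this proof, $\preceq$ between polynomials in $A$ means that their difference is a sum of squares. Write
$$
A=\begin{pmatrix}a&b^T\\b&D\end{pmatrix},\qquad q_A(z)=(1,z^T)A(1,z^T)^T-\operatorname{tr}A=2b^Tz+z^TDz-\operatorname{tr}D.
$$

*Population moments.* The variable $z^TDz-\operatorname{tr}D$ is centered, and its $k$th cumulant is $2^{k-1}(k-1)!\operatorname{tr}D^k$ for $k\ge2$. Its $2m$th moment is therefore a positive combination of products $\prod_i\operatorname{tr}D^{k_i}$, with $k_i\ge2$ and $\sum_ik_i=2m$. The coefficients depend only on $m$.

By (S3) and (S4), $\|D^k\|_F^2\preceq\|D\|_F^{2k}$ for $k\ge1$, and $(\operatorname{tr}D^k)^2\preceq\|D\|_F^{2k}$ for $k\ge2$. Split each product as $\langle U,U'\rangle$, with both sides of degree $m$. If the midpoint falls inside a factor, use $\operatorname{tr}D^{k+l}=\langle D^k,D^l\rangle$. Then
$$
\langle U,U'\rangle\preceq\tfrac12\|U\|_F^2+\tfrac12\|U'\|_F^2\preceq\|D\|_F^{2m}.
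$$
Also $\mathbb E(b^Tz)^{2m}=(2m-1)!!\,\|b\|^{2m}$. By (S1) and (S4),
$$
\mathbb Eq_A(z)^{2m}\preceq C_m\|A\|_F^{2m}. \tag{7}
$$

*Sample moments.* Let $\psi(z)$ list the orthonormal Hermite polynomials of degree at most $2m$. It has at most $p^{2m}$ entries, and $\|\psi(z)\|^2\le C_m(p+\|z\|^2)^{2m}$. Except with probability $N^{-2}$, every $z_j$ satisfies $\|z_j\|^2\le2p+12\log N$.

Multiply each $\psi(z_j)\psi(z_j)^T$ by the indicator of this bound. The resulting independent matrices have means at most $I$ and norms at most $\ell=C_m(p+\log N)^{2m}$. By the matrix Chernoff inequality (Tropp, 2012), their sum has norm at most $3N$ except with probability $p^{2m}e^{-N/\ell}$. Our assumption on $N$, with a large enough constant, makes this at most $N^{-2}$.

Expand $q_A(z)^m=\langle h(A),\psi(z)\rangle$. Then $\|h(A)\|^2=\mathbb Eq_A(z)^{2m}$, so (S1) and (7) give
$$
\frac1N\sum_jq_A(z_j)^{2m}\preceq3\|h(A)\|^2\preceq C_m\|A\|_F^{2m}. \tag{8}
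$$

*Orthogonalization.* By Lemma 3, we may assume $F^TF\succeq NI/2$. Gram–Schmidt gives $G=F\Theta$, with first column $\mathbf 1_N$, $G^TG=NI$ and $\|\Theta\|^2\le2$.

Put $A'=\Theta A\Theta^T$, so that $\|A'\|_F^2\preceq4\|A\|_F^2$. The quantities $\langle g_jg_j^T-I,A\rangle$ have average zero, and they differ from $q_{A'}(z_j)$ by a term independent of $j$. Hence they equal $q_{A'}(z_j)$ minus its sample mean. By (S1), (S2) and (8),
$$
\frac1N\sum_j\langle g_jg_j^T-I,A\rangle^{2m}\preceq\frac{4^m}N\sum_jq_{A'}(z_j)^{2m}\preceq\gamma_m^{2m}\|A\|_F^{2m}.
$$
The difference of the two ends is a homogeneous sum of squares, so it has the form $\|Q[A]_m\|^2$. ∎

**Proof of Theorem 2.** Call an eigenvector of $K$ *strong* if its eigenvalue exceeds $8\sigma^2$. Let $V$ be spanned by the strong eigenvectors and the range of $\Pi$. Then $P_V\preceq\frac98H$, so
$$
\dim V\le2r-1,\qquad\lambda(P_V)\le\tfrac98\lambda(H)\le\tfrac9{32}.
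$$

Expand $(I-\Pi)X^T(\mathbf w_j-\mathbf w_0)$ in the eigenbasis of $K$. Collect the components that are not strong in a matrix $E_0$. Its columns are independent centered Gaussians. Their covariance has norm at most $8\sigma^2$ and trace at most $9\sigma^2r$.

Put $L=L^*-E_0$ and $E=E_0+[\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N]$. Then $Y=L+E+B$, and
$$
L=X^T\mathbf w_0\mathbf 1_N^T+UZ^T+\Pi D_0.
$$
Here the columns of $U$ lie in $V$, and $Z$ has independent standard normal entries. Pad $Z$ with independent Gaussian columns, and $U$ with zero columns, until both have $2r-1$ columns.

Lemma 4 with $p=2r$ supplies a certified $G$. The columns of $L(I-J)$ lie in $V$, because $\mathbf 1_N^T(I-J)=0$. For $\alpha\le c_m$, we have $\kappa\le9/32+1/20<1/3$.

The entries of $E$ are jointly Gaussian with covariance at most $9\sigma^2I$. Apply Gaussian concentration, with a union bound over $\Omega$ for the last estimate. Except with probability $4e^{-N/2}$,
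$$
\|E\|\le C\sigma\sqrt{n+N},\qquad\|E\|_F\le6\sigma\sqrt{nN},\qquad\|E_0\|_F\le C\sigma\sqrt{rN},
$$
$$
\max_{|\Omega|\le2\alpha nN}\|E_\Omega\|_F\le C\sigma\sqrt{\alpha\log(1/\alpha)\,nN+N}.
$$
Use Theorem 1 with $\gamma=\gamma_m$, $R=2(\|Y\|_F+6\bar\sigma\sqrt{nN})$ and $T=\lceil C\log(2+R^2/\varepsilon)\rceil$. Add $\|E_0\|_F$ to its bound, square, and divide by $nN$. ∎

**Proof of Corollary 3.** Realize $W$ as the range of an $N\times r$ Gaussian matrix. Apply Lemma 4 with $m=1$ and $p=r+1$. Then apply Theorem 1 with $\Pi=0$, $E=0$ and $R=2\|Y\|_F$. ∎

**Proof of Theorem 5.** Run HELP over actual values of the variables, replacing (2) by the condition $\lambda(\hat G\hat G^T/N)\le1/20$. The feasible set is compact. Lemma 3, with $t=c\sqrt N$, shows that the orthogonalized true scores satisfy this condition except with probability $3e^{-cN}$.

Lemmas 1 and 2 now hold pointwise, with $\lambda_1=1/20$. For small $\alpha$, we have $\kappa\le9/32+\alpha+1/20\le1/3$. The rest of the proofs of Theorems 1 and 2 is unchanged. ∎

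## Appendix D: Proofs of the Lower Bounds

**Proof of Theorem 4.** First take $B=0$ and independent drifts $\mathbf a_j\sim\mathcal N(0,\tau\Pi)$. The Bayes risk per period is $\sigma^2\operatorname{tr}[K_\tau(K_\tau+\sigma^2I)^{-1}]$. This tends to $\sigma^2\operatorname{tr}H$ as $\tau\to\infty$, which gives the first term.

For the second term we use a standard coupling argument. Compare the drifts $\mathbf a_j=0$ and $\mathbf a_j=\alpha\sigma\mathbf 1$. The laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(\alpha\sigma,\sigma^2)$ have total variation distance at most $0.4\alpha$. Use the same $\mathbf w_j$ in both records, and couple their entries maximally and independently.

By Chernoff's inequality, the set of disagreements is admissible with probability at least $2/3$. On that event, an attack turns the first record into the uncorrupted second record. The two signals differ by $\alpha\sigma$ in every entry, so the two errors sum to at least $\alpha^2\sigma^2/2$. One of them has expectation at least $\alpha^2\sigma^2/6$. ∎

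**Proof of Theorem 6(a).** Form $X$ by repeating each of $u_1,\dots,u_{n_0}$ between $k$ and $2k$ times, where $k=\lfloor n/n_0\rfloor$, to obtain $n$ columns. Put
$$
Y_0=X^T[u_{n_0+1},\dots,u_{n_0+N}].
$$
Obtain $Y$ by adding Gaussian noise. Choose $\sigma=r^{-O(1)}$ so that the promised MSE is at most $1/100$.

Under $\mathcal H_0$, this is model (1) with prior $\mathcal N(0,I)$, no drift, no attack, and $L^*=Y_0$.

Under $\mathcal H_1$, it is model (1) with prior $\mathcal N(0,I-vv^T)$ and $L^*=Y_0-B$, where
$$
B=(X^Tv)(\xi_{n_0+1},\dots,\xi_{n_0+N}).
$$
With probability $1-o(1)$, the two factors have nonzero fractions at most $2\alpha/3+o(1)$ and $\alpha/3+o(1)$. Thus $B$ is admissible. The law of large numbers also gives $\|B\|_F^2\ge(1/2-o(1))nN$.

We check Assumption 1 under either hypothesis. We have $H\preceq P_{V'}$, where $V'=\operatorname{span}(\mathbf 1)+\operatorname{range}(X^T\Sigma_0)$ has dimension at most $r$. Before repetition of coordinates, $V'$ is distributed as the range in Lemma 3.

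Apply that lemma with $2\alpha$ in place of $\alpha$ and $t=\sqrt r$. With probability $1-o(1)$, any $\lceil2\alpha n_0\rceil$ original coordinates carry at most $1/20$ of the squared norm of any vector $x$ in that range. After repetition, any $2\alpha n\le4\alpha kn_0$ coordinates carry at most $2k\|x\|^2/20$, out of a total of at least $k\|x\|^2$. Hence $\lambda(H)\le1/10$.

Run the algorithm, and accept $\mathcal H_1$ when $\|\tilde L-Y_0\|_F>0.3\sqrt{nN}$. When the algorithm succeeds, this distance is at most $0.1\sqrt{nN}$ under $\mathcal H_0$ and at least $(0.6-o(1))\sqrt{nN}$ under $\mathcal H_1$. ∎

**Proof of Theorem 6(b).** Write $d=r-1$, $M=n_0+N$, $\rho=\alpha/3$ and $D=\lfloor r^{\zeta/3}\rfloor$. Let $h_k$ be the orthonormal Hermite polynomials, and set $\nu_k=\mathbb Eh_k(\xi_1)$. Since $\xi_1$ is symmetric with variance one, $\nu_1=\nu_2=\nu_3=0$.

For even $k$, the mean of $h_k$ under $\mathcal N(0,s^2)$ is $(s^2-1)^{k/2}(k-1)!!/\sqrt{k!}$. Hence $\nu_k^2\le\rho^{-k}$.

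Given $v$, a polynomial $h$ of pure Hermite degree $k$ on $\mathbb R^d$ has planted mean $\nu_k\langle h,h_k(v^T\cdot)\rangle$, with the inner product taken in Gaussian $L^2$. Also $\langle h_k(v^T\cdot),h_k(v'^T\cdot)\rangle=\langle v,v'\rangle^k$. By Parseval's identity, the largest value of $(\mathbb E_{\mathcal H_1}f-\mathbb E_{\mathcal H_0}f)^2/\operatorname{Var}_{\mathcal H_0}f$ is
$$
\sum_{t=1}^D\mathbb E\langle v,v'\rangle^t\sum_{k_1+\dots+k_M=t}\ \prod_i\nu_{k_i}^2,
$$
where $v,v'$ are independent uniform unit vectors.

A contributing tuple has at most $t/4$ nonzero entries, so there are at most $2^tM^{t/4}$ such tuples. Moreover, $0\le\mathbb E\langle v,v'\rangle^t\le(t/d)^{t/2}$. The expression is therefore at most
$$
\sum_{t=4}^D\Big(\frac{2M^{1/4}\sqrt D}{\rho\sqrt d}\Big)^t.
$$
This is $o(1)$, because $MD^2=o(d^2)$. ∎
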